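\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\mathrm{c}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Budget-competitive curing of epidemics from every initial set,\\ on bounded degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an SIS epidemic on a bounded degree graph with $n$ nodes, under a budget on the total curing rate, and seek policies that compete with the best one for the given set of initially infected nodes. Suppose that we have an ordering of the nodes of width $w$; the least possible $w$ is the CutWidth. For every initial set and every integer $r\ge1$, we construct in polynomial time a policy with budget $O(r+w+\sqrt{rw\log n}+\log n)$ whose expected time to extinction is at most that of the best policy with budget $r$. The budget thus grows by only a constant factor when $r\ge w\log n$. We also treat bounded degree graphs of arbitrary CutWidth. If some policy with budget $r$ ends the epidemic by time $T\ge1$ with probability at least $1/2$, and $N=4rT$, then a budget of $O(r\log N)$ achieves the same by confining the epidemic to $O(N)$ nodes and curing them in a fixed order. With a further factor of $\log\log N$ in the budget, this policy can be found in expected time polynomial in $n$, $T$ and $\log r$.
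\end{abstract}

\section{Introduction}

When an outbreak is detected, whether among people or among computers, it usually occupies a small part of the network. Treatment can be delivered only at a limited rate, and the clusters of infection that are left for later keep growing. In this paper we ask how to allocate treatment so as to do about as well as possible against the particular outbreak at hand.

We work with the controlled SIS model on a graph with $n$ nodes and degrees at most $\Delta$. The infection crosses each edge at unit rate. A controller observes the process and chooses the curing rates of the nodes, keeping their sum within a given budget.

Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14} introduced the CURE policy for this model. If the budget $r$ is at least $4W$, where $W$ is the CutWidth, and at least $16\Delta\log_2n$, then CURE ends the epidemic in expected time $O(n/r)$. This is the right order when all nodes are initially infected. For other initial sets it can be far from optimal, because CURE suspends treatment whenever the total infection rate is high, and a small outbreak may then spread widely. That paper closes by asking for computationally efficient policies, and for approximately optimal policies in other regimes and for small initial sets.

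We address these questions by comparing our policies with the best policy for the same graph and the same initial set. A constant factor in the budget can change the optimal time from exponential to bounded \cite{DOT14,DOT17}. We therefore ask by how much the budget must be increased in order to match the optimal time, as is common in scheduling \cite{KP}. Our main results are the following.\footnote{Logarithms are to base 2. The constants implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\Delta$, and $\kappa$ denotes a sufficiently large constant that depends only on $\Delta$.}
\begin{itemize}
\item[(i)] Given an ordering of the nodes of width $w$, a polynomial-time policy with budget $O(r+w+\sqrt{rw\log n}+\log n)$ is at least as fast in expectation as the best policy with budget $r$, from every initial set (Corollary~\ref{cor}). The increase is a constant factor if $r\ge w\log n$, and a factor of $O(\sqrt{\log n})$ if $r\ge\max\{w,\log n\}$. When the goal is to meet a deadline $T$, only subgraphs with $O(rT)$ nodes need to have small CutWidth (Theorem~\ref{thm:main}).
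\item[(ii)] With no assumption on the CutWidth, a deadline $T$ that can be met with probability $1/2$ using budget $r$ can also be met by a simple quarantine policy using budget $O(r\log N)$, where $N=4rT$. With budget $O(r\log N\log\log N)$, such a policy can be found in expected time polynomial in $n$, $T$ and $\log r$ (Theorem~\ref{thm:quar}).
\end{itemize}

A constant factor cannot be obtained by keeping the infection rate below the budget at all times, as CURE tries to do. Even on a line, there are outbreaks that can be eliminated although the cut of every small set containing them exceeds the budget by a logarithmic factor. Our policy lets parts of the epidemic grow while it works on others, following a schedule obtained from a linear program. We show that every policy yields a solution of this program. In the other direction, the CutWidth lets us split the graph into pieces and round a solution separately on each. There are only logarithmically many budget constraints to respect in this rounding, because it turns out to be enough to meet the budget on average over time windows of doubling length.

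Earlier work on this model mostly concerns the worst initial set. Borgs et al.\ \cite{BCGS} study static allocations and prove a lower bound for expanders. Scaman et al.\ \cite{SKV} bound the performance of a fixed priority order in terms of its width. The lower bound in \cite{DOT17} applies to initial sets whose resistance, a local analog of the CutWidth, is linear in $n$. Closest to our work, Yi et al.\ \cite{Yi} give a polynomial-time version of CURE with budget $O(W\log^2n)$ and expected time $O(n\log^2n/r)$. Better approximations of the CutWidth have since appeared \cite{BKS,Anand}. These guarantees do not compare with the optimal time from a given initial set. Our deterministic schedules are searches in the sense of Bernshteyn and Lee \cite{BL}. Linear programs with a budget for each time step have been used for the firefighter problem \cite{CC}, in which, unlike here, protection is permanent.

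Section~\ref{s:model} specifies the model, and Section~\ref{s:prelim} develops the combinatorial tools. Section~\ref{s:policy} describes and analyzes the main policy. Section~\ref{s:quar} removes the assumption on the CutWidth. Section~\ref{s:cor} derives the guarantee on the expected time and gives examples, and Section~\ref{s:concl} lists some remaining questions.

\section{The Model}\label{s:model}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. As in \cite{DOT14}, a subset of $V$ is called a \emph{bag}. The bag of infected nodes at time $t$ is $I_t$, and $I_0=A$ is a given nonempty bag. Two kinds of transitions occur.
\begin{itemize}
\item[a)] A healthy node becomes infected at a rate equal to the number of its infected neighbors.
\item[b)] An infected node $v$ recovers at rate $\rho_v(t)$.
\end{itemize}
A \emph{policy with budget $r$} chooses the rates $\rho_v(t)\ge0$ as a function of the history, subject to $\sum_v\rho_v(t)\le r$ at all times. The \emph{time to extinction} is $\tau=\min\{t:I_t=\emptyset\}$.

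We use two benchmarks. The first is $T^*(A,r)$, the minimum of $\EE[\tau]$ over policies with budget $r$. Every node of $A$ has to recover, so $T^*(A,r)\ge|A|/r$. For the second, we call $A$ \emph{$(r,T)$-curable} if some policy with budget $r$ achieves $\PP(\tau\le T)\ge1/2$. Throughout, $r$ and $T$ are positive integers that refer to the benchmark, and $R$ is the budget of our own policy.

\section{Graph theoretic preliminaries}\label{s:prelim}

This section deals with a deterministic epidemic that advances by one edge in each step. We define schedules for curing it, and show how to obtain good schedules from fractional ones.

\subsection{Orderings and plans}

The \emph{cut} $\cut(B)$ of a bag $B$ is the number of edges with exactly one endpoint in $B$. We write $\Gamma(B)$ for $B$ together with all of its neighbors, $\Gamma(v)$ for $\Gamma(\{v\})$, and $d(u,v)$ for the distance in $G$.

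The \emph{width} of an ordering of a bag $U$ is the largest number of edges joining a prefix of the ordering to the rest of $U$. The least width of an ordering of $U$ is the \emph{CutWidth} of $U$, and $W$ denotes the CutWidth of $V$. Suppose that $U$ is ordered with width $w$, that $B\subseteq U$, and that $B'$ is a prefix or a suffix of $B$. An edge leaving $B'$ either leaves $B$ or joins $B'$ to $B\setminus B'$. Hence, as in Lemma~1 of \cite{DOT14},
\begin{equation}\label{eq:prefix}
\cut(B')\le\cut(B)+w .
\end{equation}

\begin{definition}
A \textbf{plan} of length $T$ is a sequence of bags $P_0=A,P_1,\dots,P_T=\emptyset$. The bag \emph{cured} at step $k$ is $C_k=\Gamma(P_{k-1})\setminus P_k$. We set $P_k=C_k=\emptyset$ for $k>T$. The \textbf{peak} and the \textbf{load} of the plan are, respectively,
\[
\max_{k\ge1}|C_k|\qquad\text{and}\qquad \max_{j\ge0}\ 2^{-j}\sum_{2^j\le k<2^{j+1}}|C_k| .
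\]
We refer to the steps $2^j\le k<2^{j+1}$ as \emph{window} $j$.
\end{definition}

\begin{definition}
A \textbf{fractional plan} of length $T$ is a sequence of functions $z_0,\dots,z_T:V\to[0,1]$ such that $z_0$ is the indicator of $A$ and $z_T\le2/3$. Its \textbf{peak} is $\max_k\sum_vy_k(v)$, where
\[
y_k(v)=\Big(\max_{u\in\Gamma(v)}z_{k-1}(u)-z_k(v)\Big)^+ .
\]
\end{definition}

Minimizing the peak of a fractional plan is a linear program with $O(nT)$ variables and constraints.

Fix a fractional plan with peak at most $a$. For each $\theta\in[3/4,1)$, the bags $P_k^\theta=\{v:z_k(v)>\theta\}$ form a plan, whose cured bags we denote by $C_k^\theta$. At most $nT+1$ different plans arise in this way. If $\theta$ is uniformly distributed, then
\begin{equation}\label{eq:thr}
\PP(v\in C_k^\theta)\le4y_k(v).
\end{equation}
We call $U=\Gamma\big(\bigcup_kP_k^{3/4}\big)$ the \emph{support} of the fractional plan. A node $v$ that lies in some $P_k^{3/4}$ satisfies $\sum_ky_k(v)\ge3/4-2/3$, and therefore
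\begin{equation}\label{eq:supp}
|U|\le12(\Delta+1)aT .
\end{equation}

\subsection{Plans and CutWidth}

A single threshold may place most of the work in one window. We avoid this by using different thresholds in different parts of the graph.

\begin{lemma}\label{lem:round}
Suppose that we are given a fractional plan of length $T$ and peak at most $a$, and an ordering of its support $U$ of width at most $w$, where $w\ge1$. Let $J=\lfloor\log T\rfloor+1$. Then we can compute in polynomial time a plan of length $T$, with all bags contained in $U$, whose load is at most $8a+8J+10\sqrt{awJ}$.
\end{lemma}

\begin{proof}
Give node $v$ the weight $\sum_k2^{-\lfloor\log k\rfloor}y_k(v)$. Each weight is at most $J$, and their sum is at most $aJ$. Let $q=\lceil\sqrt{aJ/w}\,\rceil$. Split the ordering greedily into at most $q$ intervals $U_i$, each of weight at most $aJ/q+J$. For $0\le j<J$, define
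\[
X_{i\theta}(j)=2^{-j}\sum_{2^j\le k<2^{j+1}}|C_k^\theta\cap U_i| ,
\]
and let $M=8(aJ/q+J)$. By \eqref{eq:thr} and Markov's inequality, for each $i$, a uniform $\theta$ satisfies $\sum_jX_{i\theta}(j)\le M$ with probability at least $1/2$. Let $(p_{i\theta})_\theta$ be its distribution conditional on this event, identifying thresholds that give the same plan. Using \eqref{eq:thr} again,
\begin{equation}\label{eq:win}
\sum_{i,\theta}p_{i\theta}X_{i\theta}(j)\le8a\qquad\text{for every }j .
\end{equation}

We make $p$ integral by the method of \cite{BF,KLRTVV}. Let $F$ be the set of variables that lie strictly between 0 and 1. Suppose that $F$ is nonempty and involves $h$ of the intervals, so that $\sum_F(1-p_{i\theta})=|F|-h>0$. Call window $j$ \emph{active} if $\sum_F(1-p_{i\theta})X_{i\theta}(j)>M$. Summing over $j$ shows that fewer than $|F|-h$ windows are active. We can therefore move the variables in $F$ in a nonzero direction that preserves the $h$ sums $\sum_\theta p_{i\theta}$, as well as the left-hand side of \eqref{eq:win} for each active window. We move until another variable reaches 0 or 1, and repeat.

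The left-hand side of \eqref{eq:win} does not change until window $j$ is inactive for the first time, and afterwards it can increase by at most $M$ in total. We thus end with one threshold $\theta_i$ for each interval, such that $\sum_iX_{i\theta_i}(j)\le8a+M$ for all $j$.

Let $P_k=\bigcup_i(P_k^{\theta_i}\cap U_i)$. This is a plan, and its cured bags lie in $U$. A node of $U_i$ that is cured at step $k$ either belongs to $C_k^{\theta_i}$ or has a neighbor in another interval. There are at most $2(q-1)w$ nodes of the second kind. The load is therefore at most $8a+M+2(q-1)w\le8a+8J+10\sqrt{awJ}$.
\end{proof}

A plan of small load may still do all the work of a window in one step. The next lemma spreads this work evenly.

\begin{lemma}\label{lem:smooth}
Suppose that a plan of length $T$ has load at most an integer $b$, and that its bags lie in a bag $U$ with a given ordering of width at most $w$. Then we can compute in polynomial time a plan of length $T$ whose peak is at most $40\Delta b+w$.
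\end{lemma}

\begin{proof}
For $\ell=8,16,32,\dots$, let $f_\ell(v)$ be the number of $k\in[\ell,2\ell)$ with $v\in P_k$, and let $e_\ell(v)$ be the number with $v\in C_k$. Then $\sum_ve_\ell(v)\le b\ell$. If $u\in\Gamma(v)\cap P_{k-1}$, then $v\in P_k\cup C_k$. Consequently,
\begin{equation}\label{eq:lip}
f_\ell(u)\le f_\ell(v)+1+e_\ell(v)\qquad\text{for all }u\in\Gamma(v).
\end{equation}
Let $H_\ell=\{v:f_\ell(v)\ge\ell/2\}$, which is empty when $\ell\ge T$. The new plan goes from $A$ to $H_8$ in one step and then, for each $\ell<T$, from $H_\ell$ to $H_{2\ell}$ in $\ell/8$ steps. This takes at most $T$ steps, and we pad with empty bags.

A node of $\Gamma(A)$ outside $C_1\cup\dots\cup C_{15}$ lies in all of $P_1,\dots,P_{15}$, and hence in $H_8$. The first step therefore cures at most $15b$ nodes. We now fix $\ell$, put $m=\ell/8$, and construct the steps from $H_\ell$ to $H_{2\ell}$.

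\emph{Slowing the growth.} Let $L_s=\{v:f_\ell(v)\ge s\}$. By \eqref{eq:lip}, a node $v$ belongs to $\Gamma(L_{s+1})\setminus L_s$ for at most $e_\ell(v)$ integers $s$. Among the $\ell/4$ integers in $[\ell/4,\ell/2)$, we can thus find $s_1>\dots>s_m$ with $|\Gamma(L_{s_i+1})\setminus L_{s_i}|\le8b$. Let $E_0=H_\ell$, let $E_i=L_{s_{i+1}+1}$ for $0<i<m$, and let $E_m=L_{\ell/4}$. Since $E_{i-1}\subseteq L_{s_i+1}$ and $E_i\supseteq L_{s_i}$, we have
\[
|\Gamma(E_{i-1})\setminus E_i|\le8b,\qquad i=1,\dots,m .
\]

\emph{Enclosing the nodes to be removed.} Let $h=\min\{f_\ell,\,2\ell-f_{2\ell}\}$ and $e=e_\ell+e_{2\ell}$, so that $\sum_ve(v)\le3b\ell$. If $h(v)>0$, then $v\in P_k\setminus P_{k'}$ for some $\ell\le k<k'<4\ell$, and so $e(v)\ge1$. Together with \eqref{eq:lip}, this gives $|h(u)-h(v)|\le2(e(u)+e(v))$ for every edge $(u,v)$. It follows that
\[
\sum_{s\ge1}\cut(\{h\ge s\})=\sum_{(u,v)\in E}|h(u)-h(v)|\le6\Delta b\ell .
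\]
Hence, for some integer $s\in[1,\ell/4]$, the bag $B=\{h\ge s\}$ has $\cut(B)\le24\Delta b$. It lies in $U$ and has at most $3b\ell=24bm$ nodes. It contains $E_m\setminus H_{2\ell}$, because $h\ge\ell/4$ on that bag.

\emph{Combining the two.} Let $B_i$ consist of the first $\min\{24bi,|B|\}$ nodes of $B$ in the given ordering. Let $Q_i=E_i\setminus B_i$ for $0\le i<m$, and let $Q_m=H_{2\ell}$, which contains $E_m\setminus B_m$. A node of $\Gamma(Q_{i-1})\setminus Q_i$ lies in $\Gamma(E_{i-1})\setminus E_i$, or lies in $B_i\setminus B_{i-1}$, or is a node of $B_{i-1}$ with a neighbor outside $B_{i-1}$. By \eqref{eq:prefix}, the number of such nodes is at most $8b+24b+(24\Delta b+w)\le40\Delta b+w$.
\end{proof}

\section{The TRACK policy}\label{s:policy}

We now turn a plan into a policy for the random epidemic. The infection will run ahead of the plan in some places, and these may be too numerous for the budget. The policy tolerates such deviations far from the nodes that the plan is curing, because there the plan will catch up.

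\subsection{Description of the TRACK policy}

Fix a plan $P_0,\dots,P_T$.

\medskip\noindent\textbf{Margins.} For $0\le k\le T$, let
\[
D_k(v)=\min\{d(u,v)+|s-k|:\ 1\le s\le T,\ u\in C_s\}
\]
be the distance, in space and time, to the nearest planned cure. The \emph{margin} of $v$ at step $k$ is
\[
g_k(v)=\max_{u\in P_k}\big(D_k(u)-3d(u,v)\big)^+ ,
\]
with $g_k=0$ if $P_k$ is empty.

\medskip\noindent\textbf{Segments.} The policy goes through segments $k=1,\dots,T$. During segment $k$, it gives the whole budget $R$ to an arbitrary infected node with $g_k(v)=0$. The segment ends as soon as there is no such node. Since $g_T=0$, the epidemic is extinct at the end of the last segment.

\subsection{Performance analysis --- Outline}

We weight the infected nodes so that the weight decreases exponentially with the margin. Within a segment, the total weight has a downward drift as long as it is small compared with $R$. Between segments, the weight of each tolerated node outside the plan shrinks by a constant factor. As a result, a budget proportional to the peak of the plan, plus a logarithmic term, completes every segment quickly.

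To compare TRACK with an arbitrary policy, we show that the infection probabilities under that policy, suitably averaged over time, form a fractional plan. Lemmas \ref{lem:round} and \ref{lem:smooth} connect the two parts of the argument.

\subsection{Segment analysis}

Let $\phi_k(v)=(2\Delta)^{-g_k(v)}$ and $\phi_k(I)=\sum_{v\in I}\phi_k(v)$.

\begin{lemma}\label{lem:weights}
Suppose that the plan has peak at most $p$. Let $0\le k<T$, and let $I$ be a bag such that $g_k(v)>0$ for all $v\in I\setminus P_k$. Then $\phi_{k+1}(I)\le4p+\phi_k(I\setminus P_k)/4$.
\end{lemma}

\begin{proof}
A node $v\in P_k$ lies in $P_{k+1}$ or in $C_{k+1}$, and in both cases $g_{k+1}(v)\ge D_{k+1}(v)$. At most $\Delta^i$ nodes are at distance $i$ from a given node, so
\[
\phi_{k+1}(P_k)\le\sum_s\sum_{u\in C_s}(2\Delta)^{-|s-k-1|}\sum_{i\ge0}2^{-i}\le4p .
\]
Now let $v\in I\setminus P_k$, and let $u\in P_k$ attain the maximum that defines $g_k(v)$. Then $u\ne v$ and $D_k(u)>3$. Let $u'$ follow $u$ on a shortest path to $v$. We have $D_{k+1}(u')\ge D_k(u)-2>0$, so $u'\notin C_{k+1}$, and therefore $u'\in P_{k+1}$. This gives
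\[
g_{k+1}(v)\ge D_k(u)-2-3\big(d(u,v)-1\big)=g_k(v)+1 ,
\]
and so $\phi_{k+1}(v)\le\phi_k(v)/4$.
\end{proof}

\begin{lemma}\label{lem:track}
If the plan has length $T$ and peak at most $p$, and $R\ge512\Delta^4p$, then under TRACK,
\[
\PP(\tau>T/100)\le T\cdot2^{-R/(64\Delta^4)} .
\]
\end{lemma}

\begin{proof}
Let $M=R/(64\Delta^4)\ge8p$. During segment $k$, write $\Psi=\phi_k(I_t)$, and suppose that the segment starts with $\Psi\le M$. Call the segment \emph{good} if it ends within time $6M/R$ and $\Psi$ stays below $2M$.

Recoveries occur at rate $R$, and each lowers $\Psi$ by 1. An infection of $v$ multiplies $2^\Psi$ by $2^{\phi_k(v)}\le1+\phi_k(v)$. The margins of neighbors differ by at most 3. Hence, while $\Psi<2M$,
\[
\sum_{u\in I_t}\ \sum_{v:(u,v)\in E}\phi_k(v)\le\Delta(2\Delta)^3\Psi\le R/4 .
\]
The drift of $2^\Psi$ is then at most $(R/4-R/2)2^\Psi$. With $s$ denoting the time since the segment began, $2^\Psi e^{Rs/4}$ is thus a supermartingale until the segment ends or $\Psi$ reaches $2M$. It starts at no more than $2^M$. If the segment is not good, it reaches $\min\{2^{2M},e^{3M/2}\}=2^{2M}$. This has probability at most $2^{-M}$.

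By Lemma~\ref{lem:weights}, the first segment starts with $\Psi\le4p\le M$, and a segment that follows a good one starts with $\Psi\le4p+M/2\le M$. So all segments are good with probability at least $1-T2^{-M}$. In that case, $\tau\le6MT/R\le T/100$.
\end{proof}

\subsection{Comparison with an arbitrary policy}

Suppose that $A$ is $(r,T)$-curable, and fix a policy that shows this. Under that policy, let $x_v(t)=\PP(v\in I_t)$, and let $\mu_v(t)$ be the expected number of recoveries of $v$ by time $t$. We set both to zero for $t<0$. Let $\eta$ be an exponential random variable with mean 2, and define
\begin{equation}\label{eq:z}
\tilde z_k(v)=\EE\big[x_v(2k+6-\eta)\big],\qquad z_k(v)=\min\big\{1,\ \tilde z_k(v)/0.9\big\}\quad(k\ge1),
\end{equation}
with $z_0$ the indicator of $A$.

\begin{lemma}\label{lem:frac}
The functions $z_0,\dots,z_T$ form a fractional plan with peak at most $13\Delta r$.
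\end{lemma}

\begin{proof}
The function $\sum_v\mu_v$ increases at rate at most $r$. For almost every $t>0$,
\[
\dot x_v(t)+\dot\mu_v(t)=\sum_{u:(u,v)\in E}\PP(u\in I_t,\ v\notin I_t).
\]
The right-hand side is nonnegative, and is at least $x_u(t)-x_v(t)$ for each $u\in\Gamma(v)$. We integrate these two inequalities, the second with the integrating factor $e^t$. If $\xi$ is exponential with mean 1, we obtain, for all real $s\le t$ and all $u\in\Gamma(v)$,
\begin{align}
x_v(t)&\ge x_v(s)-\big(\mu_v(t)-\mu_v(s)\big),\label{eq:stay}\\
x_v(t)&\ge\EE[x_u(t-\xi)]-\EE[\mu_v(t)-\mu_v(t-\xi)].\label{eq:move}
\end{align}
Take $\xi$ independent of $\eta$. For $s\ge0$,
\[
\PP(\eta+\xi-2>s)\le\EE\big[e^{-(s+2-\xi)/2}\big]=(2/e)\,e^{-s/2}\le\PP(\eta>s).
\]
There is therefore a random variable $\eta'$, distributed as $\eta$, with $\eta+\xi\le2+\eta'$.

Let $k\ge1$ and $t=2k+6$. Apply \eqref{eq:move} at time $t-\eta$, and then apply \eqref{eq:stay} to $u$ between the times $t-2-\eta'$ and $t-\eta-\xi$. This gives $\tilde z_k(v)\ge\tilde z_{k-1}(u)-\alpha(v)-\alpha'(u)$ for all $u\in\Gamma(v)$, where
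\[
\alpha(v)=\EE[\mu_v(t-\eta)-\mu_v(t-\eta-\xi)],\qquad
\alpha'(u)=\EE[\mu_u(t-\eta-\xi)-\mu_u(t-2-\eta')].
\]
Both time intervals have expected length 1, so $\alpha$ and $\alpha'$ are nonnegative and each sums to at most $r$. Hence
\[
\sum_v\Big(\max_{u\in\Gamma(v)}\tilde z_{k-1}(u)-\tilde z_k(v)\Big)^+\le(\Delta+2)r .
\]
Since $\PP(\eta>6)=e^{-3}<0.05$, inequality \eqref{eq:stay} gives $\tilde z_0(v)\ge0.9z_0(v)-\mu_v(6)$. Replacing $\tilde z_0$ by $0.9z_0$ thus increases the sum for $k=1$ by at most $6(\Delta+1)r$. After dividing by $0.9$ and truncating at 1, the peak is at most $(7\Delta+8)r/0.9\le13\Delta r$.

Finally, $x_v(t)\le1/2$ for $t\ge T$. Therefore $\tilde z_T\le0.55$ and $z_T\le2/3$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $A$ is $(r,T)$-curable, and that every bag with at most $234\Delta^2rT$ nodes has CutWidth at most $w$, where $w\ge1$. Let $0<\varepsilon\le1/2$ and
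\[
R\ge\kappa\Big(r+w+\sqrt{rw\log(2T)}+\log(T/\varepsilon)\Big).
\]
Then there is a plan for which TRACK, with budget $R$, achieves $\PP(\tau\le T/100)\ge1-\varepsilon$. Apart from finding an ordering of width at most $w$ for one such bag, the plan can be computed from $G$, $A$, $r$ and $T$ in time polynomial in $n$, $T$ and $\log r$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:frac}, there is a fractional plan of length $T$ with peak at most $13\Delta r$, and we find one by linear programming. By \eqref{eq:supp}, its support has at most $234\Delta^2rT$ nodes, and so has an ordering of width at most $w$. Lemmas \ref{lem:round} and \ref{lem:smooth} produce a plan of length $T$ with peak $O\big(r+w+\sqrt{rw\log(2T)}+\log(2T)\big)$. Lemma~\ref{lem:track} completes the proof.
\end{proof}

\section{Graphs of arbitrary CutWidth}\label{s:quar}

In this section we make no assumption on the CutWidth. We show that a curable outbreak is always contained in a small bag that can be cured one node at a time, if the budget is increased by a logarithmic factor.

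\subsection{The quarantine policy}

Let $B=\{v_1,\dots,v_m\}$ be an ordered bag that contains $A$. The bags $\omega_i=\{v_{i+1},\dots,v_m\}$, $0\le i\le m$, form a \emph{crusade} from $B$, in the terminology of \cite{DOT14}. The \emph{quarantine policy} has segments $i=1,\dots,m$. In segment $i$ it gives the whole budget $R$ to a node of $I_t\setminus\omega_i$, until this bag is empty. We say that the policy \emph{fails} if $|I_t\setminus\omega_i|$ ever reaches $R/(8\Delta)$. The next lemma is a variant of the analysis in \cite{DOT14}.

\begin{lemma}\label{lem:quar}
Suppose that $\cut(\omega_i)\le R/8$ for all $i$. The probability of failure is at most $2m\cdot2^{-R/(8\Delta)}$. The time $\sigma$ until extinction or failure satisfies $\EE[\sigma]\le2m/R$ and $\PP(\sigma>t)\le2^me^{-Rt/4}$.
\end{lemma}

\begin{proof}
The count $D=|I_t\setminus\omega_i|$ is at most 1 when segment $i$ starts. Before time $\sigma$, it decreases at rate $R$ and increases at rate at most $\cut(\omega_i)+\Delta D\le R/4$. Thus $2^D$ is a supermartingale within each segment, which gives the first claim. The quantity $Y=D+m-i$ is nonnegative, starts at no more than $m$, and does not increase between segments. Until time $\sigma$, both $Y+Rt/2$ and $2^Ye^{Rt/4}$ are supermartingales. This gives the other two claims.
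\end{proof}

\subsection{Choosing the quarantine}

We first extract from any plan a bag that contains $A$ and has a small cut.

\begin{lemma}\label{lem:encl}
Given a plan, we can compute in polynomial time disjoint bags $B_1,\dots,B_m$, each contained in some $P_k$, with the following properties. Their union contains $A$ and has at most $\sum_k|C_k|$ nodes, and at most $4\Delta\sum_k|C_k|/k$ edges leave one of the $B_i$.
\end{lemma}

\begin{proof}
We choose indices $T=k_0>k_1>\dots>k_m=0$, and write $Z_i=P_{k_0}\cup\dots\cup P_{k_i}$. Suppose that $k_i\ge1$ has been chosen. Consider the pairs $(v,k)$ with $0\le k<k_i$ and $v\in\Gamma(P_k)\setminus(P_k\cup Z_i)$. Since $v\notin P_{k_i}$, there is a first $k'\in(k,k_i]$ with $v\notin P_{k'}$, and then $v\in C_{k'}$. The pair $(v,k')$ determines $k$, as the last index before $k'$ with $v\notin P_k$. The number of pairs is therefore at most $\sum_{k\le k_i}|C_k|$. By averaging, we can choose $k_{i+1}<k_i/2$ so that
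\[
|\Gamma(P_{k_{i+1}})\setminus Z_{i+1}|\le\frac2{k_i}\sum_{k\le k_i}|C_k| .
\]
Let $B_i=Z_i\setminus Z_{i-1}$. The union $Z_m$ contains $P_0=A$, and each of its nodes is cured at some step. Consider an edge that leaves one of the $B_i$, and take the least $i$ for which it meets $B_i$. Its other endpoint lies in $\Gamma(P_{k_i})\setminus Z_i$. The bound on the number of such edges now follows from $\sum_{i:k_i\ge k}2/k_i\le4/k$.
\end{proof}

We also need to order each $B_i$. Let $s_0=40\lceil\log(40rT)\rceil$. We call a bag $S$ \emph{thick} if $|S|>s_0$ and every $X\subseteq S$ with $|S|/40\le|X|\le|S|/20$ is joined to $S\setminus X$ by more than $2r$ edges. A drift argument, of the kind used for expanders in \cite{BCGS}, limits the presence of the infection in thick bags.

\begin{lemma}\label{lem:thick}
If $A$ is $(r,T)$-curable, then the fractional plan \eqref{eq:z} satisfies
\begin{equation}\label{eq:thick}
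\sum_{v\in S}z_k(v)\le\tfrac23|S|\qquad\text{for every thick bag $S$ and every $k$.}
\end{equation}
\end{lemma}

\begin{proof}
Under the policy that defines \eqref{eq:z}, let $Y_t=|S\cap I_t|$, and let $h=\lceil|S|/20\rceil$. While $|S|/40\le Y_t<h$, the process $Y_t$ increases at rate at least $2r$ and decreases at rate at most $r$, so $2^{-Y_t}$ is a supermartingale. After a jump from $h$ to $h-1$, the probability of falling below $|S|/40$ before returning to $h$ is thus at most $2^{1-|S|/40}\le1/(20rT)$. The expected number of such jumps by time $T$ is at most $rT$. Hence the event that $\tau\le T$ and $\max_tY_t\ge h$ has probability at most $1/20$. For every $t$, it follows that
\[
\EE[Y_t]\le\Big(\PP(\tau>T)+\frac1{20}+\frac1{20}\Big)|S|\le0.6|S| .
\]
The claim follows from \eqref{eq:z} for $k\ge1$, and from the case $t=0$ for $k=0$.
\end{proof}

The proof of the next lemma is in the Appendix.

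\begin{lemma}\label{lem:order}
Let $Z$ be a bag with at most $s$ nodes, where $s\ge4$.
\begin{itemize}
\item[a)] If $Z$ contains no thick bag, its CutWidth is $O(r\log s+s_0)$.
\item[b)] In expected polynomial time, we can find either a thick bag contained in $Z$ or an ordering of $Z$ of width $O(r\log s\log\log s+s_0)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:quar}
Suppose that $A$ is $(r,T)$-curable. Let $N=4rT$ and $0<\varepsilon\le1/2$.
\begin{itemize}
\item[a)] There is a bag $B\supseteq A$ with $|B|=O(rT)$, and a crusade from $B$ along which every cut is $O(r\log N)$. If $R\ge\kappa(r\log N+\log(1/\varepsilon))$, the corresponding quarantine policy achieves $\PP(\tau\le T)\ge1-\varepsilon$.
\item[b)] If $\log N$ is replaced by $\log N\log\log N$ in both places, the bag and the crusade can be found in expected time polynomial in $n$, $T$ and $\log r$.
\end{itemize}
\end{theorem}

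\begin{proof}
a) By Lemmas \ref{lem:frac} and \ref{lem:thick}, there is a fractional plan of length $T$ and peak at most $a=13\Delta r$ that satisfies \eqref{eq:thick}. By \eqref{eq:thr} and Markov's inequality, some $\theta\in[3/4,1)$ satisfies both
\[
\sum_k|C_k^\theta|\le12aT\qquad\text{and}\qquad\sum_k|C_k^\theta|/k\le12a(1+\ln T).
\]
Apply Lemma~\ref{lem:encl} to this plan, and let $B=\bigcup_iB_i$. Then $|B|=O(rT)$, and $O(r\log N)$ edges leave the bags $B_i$. On each $B_i$, some $z_k$ exceeds $3/4$ everywhere. By \eqref{eq:thick}, no $B_i$ contains a thick bag, and Lemma~\ref{lem:order}(a) orders each of them with width $O(r\log N)$.

Concatenate these orderings. An edge in a cut of the resulting crusade either leaves one of the $B_i$, or lies inside the single $B_i$ that has been partly removed. Every cut is therefore $O(r\log N)$. The bound on $\PP(\tau\le T)$ follows from Lemma~\ref{lem:quar}.

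b) The fractional plans of peak at most $a$ that satisfy \eqref{eq:thick} form a nonempty polytope, described by inequalities of polynomial encoding length. We run the ellipsoid method on it \cite{GLS}. At each query point, we first check the constraints other than \eqref{eq:thick}. If they hold, we carry out the construction in part (a), finding $\theta$ by enumeration and using Lemma~\ref{lem:order}(b) on each $B_i$. Either we obtain the required crusade and stop, or we obtain a thick bag $S\subseteq P_k^\theta$ for some $k$. In the latter case, the inequality \eqref{eq:thick} for $S$ and $k$ is violated, and we return it as a separating hyperplane. The polytope is nonempty, so we stop after polynomially many queries.
\end{proof}

\section{Corollaries and near-optimality of the TRACK policy}\label{s:cor}

When the budget exceeds the width of the whole graph, the rare failures of TRACK can be handled by CURE. This turns Theorem~\ref{thm:main} into a statement about expected times. We also record that our linear program determines the required budget, up to a constant factor and an additive term.

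\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[a)] Suppose that we are given an ordering of $V$ of width $w$, and that
\[
R\ge\kappa\big(r+w+\sqrt{rw\log n}+\log n\big).
\]
For every initial bag $A$, we can compute in polynomial time a policy with budget $R$ for which $\EE[\tau]\le T^*(A,r)$.
\item[b)] In part (a), a budget of $O(r)$ suffices if $r\ge w\log n$, and a budget of $O(r\sqrt{\log n})$ suffices if $r\ge\max\{w,\log n\}$. If no ordering is given, a budget of $O(r)$ suffices when $r\ge W\log^2n$.
\item[c)] Let $a^*$ be the least peak of a fractional plan of length $T$, and let $r^*$ be the least $r$ for which $A$ is $(r,T)$-curable. Then
\[
\frac{a^*}{13\Delta}\le r^*\le\kappa\big(a^*+W\log(2T)\big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
a) We use the following version of CURE as a fallback. Wait until $\cut(I_t)\le R/16$. This requires at most $n$ infections, each arriving at rate at least $R/16$, and so takes expected time at most $16n/R$. Then run the quarantine policy on $B=I_t$ with the given ordering, and start again if it fails. By \eqref{eq:prefix}, Lemma~\ref{lem:quar} applies, and the probability of failure is at most $n^{-2}$. The fallback thus takes expected time at most $36n/R$ from any state.

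Write $T^*=T^*(A,r)$. If $|A|\le r$, every subset of $A$ has cut at most $\Delta r\le R/8$. We run the quarantine policy on $B=A$, and use the fallback if it fails. Then
\[
\EE[\tau]\le\frac{2|A|}R+\frac{36}{nR}\le\frac{|A|}r\le T^* .
\]

Suppose now that $|A|>r$, so that $T^*>1$. By Markov's inequality, $A$ is $(r,\lceil2T^*\rceil)$-curable, and $\lceil2T^*\rceil\le3T^*$. Find the least $T\le n$ for which a fractional plan of length $T$ and peak at most $13\Delta r$ exists. If there is none, Lemma~\ref{lem:frac} shows that $3T^*>n$, and the fallback alone is fast enough. Otherwise $T\le3T^*$. The proof of Theorem~\ref{thm:main} uses only the existence of the fractional plan, and we apply it with $\varepsilon=n^{-2}$. We run TR\-ACK for time $T/100$ and then use the fallback if necessary. This gives $\EE[\tau]\le3T^*/100+36/(nR)\le T^*$.

b) The first two claims follow from part (a). For the last, Theorem~1.1 of \cite{Anand} provides, in polynomial time, an ordering of width $O(W\log n)$.

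c) The lower bound is Lemma~\ref{lem:frac}. For the upper bound, apply Lemmas \ref{lem:round}, \ref{lem:smooth} and \ref{lem:track} with $w=W$, and use $\sqrt{a^*WJ}\le a^*+WJ$.
\end{proof}

We now give some examples. A bounded degree tree can be ordered with width $O(\log n)$ by splitting it recursively at centroids. On such trees, a constant factor in the budget therefore matches the optimal expected time from every initial set, for all $r\ge\log^2n$. On a line, $r\ge\log n$ is enough.

In a bounded degree planar graph, recursive use of the separator theorem \cite{LT} orders any $s$ nodes with width $O(\sqrt s)$, in polynomial time. Theorem~\ref{thm:main} then applies with $w=O(\sqrt{rT})$. For fixed $\varepsilon$, it loses only a constant factor whenever $T\log^2(2T)\le r$. This condition does not involve $n$, so the budget may be far below the CutWidth of the whole graph.

Our last example separates the two policies. Take a line with $h^2$ infected nodes that divide it into $h^2+1$ healthy stretches, each with $L>2^h$ nodes. Consider the plan that lets the infected intervals grow, and erases $h$ of them at each of the steps $1,2,4,\dots,2^{h-1}$. An interval erased at step $k$ has $2k+1$ nodes, so the load is at most $3h$. By Lemmas \ref{lem:smooth} and \ref{lem:track}, the outbreak is $(r,T)$-curable with $r=\Theta(h)$ and $T=2^{h-1}$, for every such $L$.

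On the other hand, a bag that contains $A$ and has fewer than $L$ nodes misses a node in every stretch. Its cut is at least $2h^2=\Omega(r\log N)$. Since $L$ can be arbitrarily large, the bound on the cuts in Theorem~\ref{thm:quar}(a) is tight. Moreover, for large $h$, the CURE policy with budget $O(h)$ waits at least until some stretch is fully infected. This takes expected time at least $L/(2h^2)$.

\section{Conclusions}\label{s:concl}

We have constructed efficient policies that match the best curing policy from any given initial set, on bounded degree graphs, in exchange for a larger budget. The increase is a constant factor once the budget exceeds the width of an available ordering by a logarithmic factor. For meeting a deadline, a nearly logarithmic increase always suffices.

Several questions remain. We make no claim about policies with equal budgets, and our constant factor is large, of order $\Delta^6$. It would be interesting to know whether a factor of $1+\varepsilon$ can be achieved efficiently when the budget is far above the CutWidth. We also do not know whether a constant factor can be achieved efficiently for all budgets between $W$ and $W\log n$. Finally, our last example shows that a sublogarithmic factor on general bounded degree graphs would require policies that go beyond a fixed quarantine.

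\appendix
\section{Proof of Lemma \ref{lem:order}}

a) A bag $S\subseteq Z$ with more than $s_0$ nodes is not thick. It therefore splits into two parts, each with at most $39|S|/40$ nodes, that are joined by at most $2r$ edges. Order the parts recursively and concatenate them. The recursion has depth $O(\log s)$, and any ordering of at most $s_0$ nodes has width at most $\Delta s_0$.

\medskip\noindent
b) We combine the random partitions of \cite{CKR} with the use of doubly exponential scales in \cite{Sey,ENRS}. Let $S\subseteq Z$ have $m>s_0$ nodes. By linear programming, look for a pseudometric $\lambda$ on $S$, with values in $[0,1]$, such that
\[
\sum_{(u,v)\in E:\ u,v\in S}\lambda(u,v)\le2r,\qquad\qquad\sum_{u\in S}\lambda(u,v)\ge\frac m{40}\quad\text{for all }v\in S .
\]
If $S$ is not thick, the pseudometric that separates a witnessing set $X$ from $S\setminus X$ is a solution. So if there is no solution, we return $S$.

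Otherwise, every closed $\lambda$-ball of radius $1/80$ contains at most $79m/80$ nodes. Let $K_i=(80/79)^{2^i}$, and let $L=O(\log\log s)$ be the least integer with $K_L>m$. Define the radii $t_i=(1-i/L)/80$. We remove blocks of nodes from $S$ in phases $i=0,\dots,L-1$. We maintain the property that, before phase $i$, every ball of radius $t_i$ contains at most $m/K_i$ remaining nodes. This holds for $i=0$.

In phase $i$, choose centers greedily, as long as some ball of radius $t_{i+1}$ contains more than $m/K_{i+1}$ remaining nodes that are not within distance $t_{i+1}$ of an earlier center. There are fewer than $K_{i+1}$ centers. Put them in a uniformly random order, and draw $t$ uniformly from $[t_{i+1},t_i]$. Each center in turn removes, as one block, the remaining nodes within distance $t$ of it. Each block has at most $m/K_i$ nodes. The greedy rule ensures that the property holds for $i+1$. After the last phase no node remains, because $m/K_L<1$.

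Consider an edge $(u,v)$ between nodes that remain at the start of phase $i$. Say that it is \emph{separated} if the first center to remove one of its endpoints does not remove the other. Rank the centers by their distance to $\{u,v\}$. For the $j$th center to separate the edge, $t$ must fall in an interval of length at most $\lambda(u,v)$, and this center must precede the $j-1$ closer ones. The expected number of separated edges is therefore at most
\[
2r\cdot80L\,(1+\ln K_{i+1})=O(rL\,2^i).
\]
We repeat the random choice until their number is at most twice this bound.

List the blocks in order of removal, and order each one recursively. Consider a position in a block $P$ from phase $i$. An edge that crosses this position, and is not inside $P$, was separated in one of the phases $0,\dots,i$. There are $O(rL\,2^i)$ such edges. Since $|P|\le m/K_i$, this number is
\[
O\big(r\log\log s\cdot\log(m/|P|)\big).
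\]
These terms telescope along the recursion, which stops at blocks with at most $s_0$ nodes. The width of the resulting ordering is $O(r\log s\log\log s+s_0)$. \qed

\end{document}
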